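# A Short Proof of a Statistical Guarantee for Representation Transfer in Multitask Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation pretrained on diverse source tasks can reduce the number of demonstrations needed to imitate an expert on a new task. Chan, Pereida and Bergstra (2023) state a policy error bound that quantifies this benefit. We show that their statement is false as printed, for two independent reasons: the error must be averaged over the initial state, and each source task needs enough samples. With these two corrections, we prove their bound with the same rates and no larger constants. It follows from a bound that holds at every sample size. The proof uses one supermartingale and one Bellman inequality, and its only imported result is Hoeffding's lemma.

## 1 Introduction

In imitation learning (IL), an agent learns to act from expert demonstrations, which are often costly to collect. Multitask imitation learning (MTIL) spreads this cost by training a representation on several source tasks, so that only a last layer remains to be fitted on the target task. Theorem 1 of Chan et al. (2023) bounds the resulting policy error through task diversity and Rademacher complexity. Its proof draws on McDiarmid's inequality, the Rademacher generalization bound, the vector-contraction inequality of Maurer (2016), and the Kullback–Leibler policy error bound of Xu et al. (2020). In this paper we give a direct argument.

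We make three contributions. (1) We carry out symmetrization, contraction and concentration in a single supermartingale, which serves both phases of learning. It separates the representation from the last layers without a chain rule for composite classes. (2) We bound the policy error linearly in the log loss, with no divergence inequality. The square root in the original bound is then slack, and this slack pays for a term that the original proof omits. (3) We give two counterexamples to the printed statement. It cannot be proved verbatim, and neither of our two corrections can be dropped.

## 2 Preliminaries

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, rewards $r\in[0,1]$, transition kernel $P$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. A stationary policy $\pi$ has value function and discounted state distribution

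$$v^\pi(s)=\mathbb E\Big[\sum_{h\ge0}\gamma^h r(S_h,A_h)\,\Big|\,S_0=s\Big],\qquad \nu_\pi(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P_{S_0\sim\rho}(S_h=s).$$

We write $\|v\|_\rho=\sum_s\rho(s)|v(s)|$. An unmarked norm is Euclidean for vectors and Frobenius for matrices, and $e_i$ is a standard basis vector.

The expert $\pi^*$ is optimal and deterministic, with action $a^*(s)$ at state $s$. A demonstration is a pair $(s,a^*(s))$ with $s\sim\nu_{\pi^*}$, and all demonstrations are independent. The log loss of logits $y\in\mathbb R^{|\mathcal A|}$ on action $a$ is $\ell(y,a)=-\log\mathrm{softmax}_a(y)$.

## 3 Multitask Imitation Learning (MTIL) with Representation Transfer

There are source tasks $t=1,\dots,T$ and a target task $\tau$, all with the same states and actions. Policies have the form $\mathrm{softmax}(W\phi(s))$. The representation $\phi\in\Phi$ maps states to vectors in $\mathbb R^D$ of norm at most $C_\Phi$. The task-specific mapping $W$ lies in the ball $\mathcal F$ of $|\mathcal A|\times D$ matrices of norm at most $C_{\mathcal F}$. Put $C=C_{\mathcal F}C_\Phi$, and let $B$ be an upper bound on the loss, for instance $\log|\mathcal A|+2C$.

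The training phase performs empirical risk minimization (ERM) on $N$ demonstrations from each source task:

$$(\hat W_1,\dots,\hat W_T,\hat\phi)\in\operatorname*{arg\,min}_{\mathcal F^T\times\Phi}\ \frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\ell\big(W_t\phi(s_{t,n}),a_{t,n}\big).\tag{1}$$

The transfer phase freezes $\hat\phi$ and uses $M$ demonstrations from the target task:

$$\hat W_\tau\in\operatorname*{arg\,min}_{W\in\mathcal F}\ \frac1M\sum_{m=1}^M\ell\big(W\hat\phi(s_m),a_m\big),\qquad \hat\pi=\mathrm{softmax}(\hat W_\tau\hat\phi).\tag{2}$$

Let $\sigma>0$ be the task diversity (definition 1) and $\mathfrak R_{NT}(\Phi)$ the Rademacher complexity (definition 2). For $\delta\in(0,1/2)$, set

$$\varepsilon_{test}=8C\sqrt{\frac{|\mathcal A|}M}+B\sqrt{\frac{2\log(1/\delta)}M},\qquad \varepsilon_{train}=8C_{\mathcal F}\mathfrak R_{NT}(\Phi)+B\sqrt{\frac{2\log(1/\delta)}{NT}},$$

$$\varepsilon_{gen}=\varepsilon_{test}+\frac{\varepsilon_{train}}\sigma,\qquad \eta=\frac{8C}\sigma\sqrt{\frac{|\mathcal A|D}N}.$$

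Term by term, $\varepsilon_{gen}$ is at most the generalization error given by theorems 2 and 3 of Chan et al. (2023). The quantity $\eta$ is the cost of fitting the $T$ source mappings. Below, $\zeta$ is the realizability constant of assumption 3. The analysis is in appendices B and C.

**Theorem 1.** (Transfer Imitation Learning Policy Error Bound.) *Suppose that assumptions 1 to 3 hold and the source tasks are $\sigma$-diverse. For all $N,T,M$, with probability at least $1-2\delta$,*

$$\|v^{\pi^*_\tau}-v^{\hat\pi}\|_\rho\le\frac{\min\{1,\ \varepsilon_{gen}+2\zeta+\eta\}}{(1-\gamma)^2}.\tag{3}$$

*On the same event,*

$$\|v^{\pi^*_\tau}-v^{\hat\pi}\|_\rho\le\frac{2\sqrt2}{(1-\gamma)^2}\sqrt{\varepsilon_{gen}+2\zeta}\tag{4}$$

*whenever*

$$N\ge\frac{20\,C^2|\mathcal A|D}{\sigma^2(\varepsilon_{gen}+2\zeta)}.\tag{5}$$

The statement of Chan et al. (2023) is (4), with $\|\cdot\|_\infty$ in place of $\|\cdot\|_\rho$ and without condition (5).

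**Remark 1.** Condition (5) holds once $N\ge10C^2|\mathcal A|D/(\sigma^2\zeta)$. This threshold involves none of $T$, $M$, $\delta$, $|\mathcal S|$ or $\mathfrak R_{NT}(\Phi)$. So if the $\mathcal O(\cdot)$ in the original statement is read as a claim about large $N$, condition (5) is no restriction. It also holds once $N\ge\frac52CD\sqrt{|\mathcal A|M}/\sigma^2$, so $N$ need only grow like $\sqrt M$.

**Remark 2.** If $\rho$ has full support, dividing the right side of (3) or (4) by $\min_s\rho(s)$ gives a bound in the supremum norm.

## 4 Counterexamples

We answer two questions: *(i)* can (4) hold in the supremum norm, and *(ii)* can it hold with no condition on $N$? Both answers are negative, whatever constant multiplies $\varepsilon_{gen}$.

Both examples have actions $\{+,-\}$, with reward 1 for $+$ and 0 for $-$. Transitions ignore the action, so every expert always plays $+$. A mapping $W$ acts only through the difference $w$ of its two rows, which ranges over the ball $\|w\|\le\sqrt2C_{\mathcal F}$:

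$$\pi(+\mid s)=\frac1{1+\exp(-\langle w,\phi(s)\rangle)}.$$

In each example $C_\Phi=1$, and a mapping $w^*$ has margin $\langle w^*,\phi^*(s)\rangle=6$ at every state. Hence all the assumptions of Chan et al. (2023) hold with $\zeta=e^{-6}$.

**(i) The supremum norm.** Take $\gamma=1/2$, states $\{1,2\}$ and initial state 1. In the source tasks both states lead to state 2, so demonstrations are uniform over the two states. In the target task both states are absorbing. Let $\Phi=\{\phi^*\}$ with $\phi^*(s)=e_s$, and let $C_{\mathcal F}=6$. By convexity and symmetry, $w^*=(6,6)$ minimizes the source risk. Both sides of the diversity condition (6) therefore vanish, and we may take $\sigma=1$.

Every target demonstration is at state 1, so ERM returns $w=(6\sqrt2,0)$. At state 2 the learner acts uniformly and has value 1, while the expert has value 2. The supremum-norm error is thus at least 1, with probability one. However, as $N,M\to\infty$, condition (5) holds and the right side of (4) tends to $16e^{-3}<0.8$.

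The original proof quotes theorem 1 of Xu et al. (2020) in the supremum norm. That theorem concerns the value averaged over the initial state.

**(ii) Too few samples per task.** Fix any $N$. Take $\gamma=0$ and $K=144N$ states with $\rho$ uniform, and let all tasks be identical. Let $\sqrt2C_{\mathcal F}=\sqrt K$ and $\Phi=\{\phi^*,\phi'\}$, where

$$\phi^*(s)=\frac{e_1}{2\sqrt N},\qquad\phi'(s)=e_s\in\mathbb R^K.$$

Under $\phi^*$, the mapping $w^*=\sqrt K e_1$ attains the largest possible margin, namely 6. Since the tasks are identical, (6) holds with equality for $\sigma=1$.

Under $\phi'$, each source task can attain margin 12 on its entire sample, by setting $w_s=12$ at the observed states and $w_s=0$ elsewhere. Hence $\hat\phi=\phi'$ with probability one, for every $T$. The logistic function is $\frac14$-Lipschitz, so every policy built on $\phi'$ has average value at most

$$\frac12+\frac1{4K}\sum_s|w_s|\le\frac12+\frac{\|w\|}{4\sqrt K}\le\frac34.$$

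The averaged policy error is therefore at least $1/4$. The expected maximum of two centred random variables is half their expected absolute difference, which gives $\mathfrak R_{NT}(\Phi)\le1/\sqrt{NT}$. So as $T,M\to\infty$, the right side of (4) tends to $4e^{-3}<1/5$.

The gap in the original proof is the step $\mathfrak R_{NT}(\ell\circ\mathcal F\circ\Phi)\le2\sqrt2C_{\mathcal F}\mathfrak R_{NT}(\Phi)$. Contraction applies to fixed task-specific mappings, whereas the left side takes a supremum over them.

## 5 Conclusion and Future Directions

We have given a short proof of the transfer guarantee for MTIL, and shown that its printed form needs two corrections. We do not claim that the threshold (5) is optimal. It would be interesting to remove its factor $D$ by an equally elementary argument.

## A Related Work

The setting and the bound (4) come from Chan et al. (2023). Task diversity, and its use to link the two phases, is due to Tripuraneni et al. (2020). Analyses that account for the source mappings typically use a chain rule, either for Gaussian complexity (Maurer et al., 2016; Tripuraneni et al., 2020) or for local Rademacher complexity (Watkins et al., 2023). The Rademacher chain rule of Chu and Raginsky (2023) avoids logarithmic losses but relies on the Bednorz–Latała theorem. We need no chain rule, because the loss is jointly Lipschitz in the mapping and the features. The price is the factor $\sqrt D$ in $\eta$, which the Gaussian chain rules avoid and which does not appear in (4).

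The ideas in our proof have clear precedents. The replacement step combines the classical ghost sample with the two-point argument of Meir and Zhang (2003), in the vector form of Maurer (2016). The supermartingale is modelled on the random-playout relaxations of Rakhlin et al. (2012). Theorem 3 is a discounted form of the reduction of Ross and Bagnell (2010), and Arora et al. (2020) use such a linear bound for finite-horizon MTIL with randomly drawn tasks. Our second counterexample is an instance of the incidental-parameter phenomenon of Neyman and Scott (1948). What we add is the combination of these ideas into one short argument, the absorption of $\eta$ into the square root, and the two examples.

## B Theoretical Analysis

The analysis has two steps: (1) bounding the log loss of the transferred policy, and (2) converting log loss into policy error. For a source or target task $t$, define

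$$R_t(W,\phi)=\mathbb E_{s\sim\nu_{\pi^*_t}}\,\ell\big(W\phi(s),a^*_t(s)\big),\qquad L_t(\phi)=\min_{W\in\mathcal F}R_t(W,\phi).$$

**Definition 1.** ($\sigma$-diversity.) Let $\phi^*$ be the true representation and $W^*_1,\dots,W^*_T\in\mathcal F$ the true source mappings. The source tasks are $\sigma$-diverse if, for every $\phi\in\Phi$,

$$L_\tau(\phi)-L_\tau(\phi^*)\le\frac1{\sigma T}\sum_{t=1}^T\big[L_t(\phi)-R_t(W^*_t,\phi^*)\big].\tag{6}$$

This is definition 3 of Chan et al. (2023) written out. The left side equals their worst-case representation difference, and the right side equals their task-average difference divided by $\sigma$.

One result covers both phases. Throughout, the $\xi_i$ are vectors of independent uniform signs, independent of each other and of the data.

**Theorem 2.** (ERM Risk Bound.) *Let $Z_1,\dots,Z_J$ be independent random variables taking finitely many values, and let $\Theta$ be a set. Let each $Z_i$ determine a function $g_i:\Theta\to[0,B]$ and a bounded function $\psi_i:\Theta\to\mathbb R^k$ such that*

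$$|g_i(\theta)-g_i(\theta')|\le\|\psi_i(\theta)-\psi_i(\theta')\|\quad\text{for all }\theta,\theta'\in\Theta.\tag{7}$$

*Put $R(\theta)=\frac1J\sum_i\mathbb Eg_i(\theta)$ and fix $\theta^*\in\Theta$. With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\sum_ig_i$ satisfies*

$$R(\hat\theta)-R(\theta^*)\le\frac4J\,\mathbb E\sup_\theta\sum_{i=1}^J\langle\xi_i,\psi_i(\theta)\rangle+B\sqrt{\frac{2\log(1/\delta)}J}.$$

Applying it once to each phase completes the first step.

**Corollary 1.** (Transfer Risk Bound.) *Under the hypotheses of theorem 1, with probability at least $1-2\delta$,*

$$R_\tau(\hat W_\tau,\hat\phi)\le\varepsilon_{gen}+2\zeta+\eta.$$

The second step uses the fact that the expert is deterministic.

**Theorem 3.** (Policy Error Bound.) *For a policy $\pi$, let $\mathrm{err}(s)=1-\pi(a^*(s)\mid s)$. Then*

$$\|v^{\pi^*}-v^\pi\|_\rho\le\frac{\mathbb E_{s\sim\nu_{\pi^*}}\mathrm{err}(s)}{(1-\gamma)^2}.$$

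## C Detailed Proofs

### C.1 Assumptions

The following are contained in assumptions 1 to 5 of Chan et al. (2023). As in that paper, a minimizer in (1) is taken to exist.

**Assumption 1.** (Bounded Classes.) Every $\phi\in\Phi$ satisfies $\|\phi(s)\|\le C_\Phi$ for all $s$, and $\mathcal F=\{W\in\mathbb R^{|\mathcal A|\times D}:\|W\|\le C_{\mathcal F}\}$.

**Assumption 2.** (Deterministic Experts.) Each task's expert is a deterministic optimal policy.

**Assumption 3.** (Realizability.) We have $\phi^*\in\Phi$. For some $\zeta\in(0,1/2)$ and $W\in\mathcal F$, the policy $\mathrm{softmax}(W\phi^*)$ plays $a^*_\tau(s)$ with probability at least $1-\zeta$ at every state $s$.

### C.2 Useful Definitions and Results

**Definition 2.** (Rademacher Complexity.) With the expectation taken over the source data and the signs,

$$\mathfrak R_{NT}(\Phi)=\frac1{NT}\,\mathbb E\sup_{\phi\in\Phi}\sum_{t,n}\langle\xi_{t,n},\phi(s_{t,n})\rangle.$$

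We use three elementary facts.

**(a)** The loss $\ell(\cdot,a)$ is $\sqrt2$-Lipschitz. Indeed, its gradient at $y$ is $p-e_a$ with $p=\mathrm{softmax}(y)$, and $\|p-e_a\|^2\le\|p\|^2+1\le2$.

**(b)** Every vector $z$ satisfies Khintchine's inequality $\|z\|\le2\,\mathbb E|\langle\xi,z\rangle|$. Indeed, for $\|z\|=1$ the variable $X=\langle\xi,z\rangle$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality then gives $1=(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4\le3(\mathbb E|X|)^2$.

**(c)** Hoeffding's lemma (Hoeffding, 1963): if $X$ takes values in an interval of length $2B$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2B^2/2}$ for every real $\lambda$.

### C.3 Proof of Theorem 2

We exchange centred losses for linear terms, one sample at a time. Define

$$X_i(\theta)=\mathbb E\big[g_i(\theta)-g_i(\theta^*)\big]-\big[g_i(\theta)-g_i(\theta^*)\big],\qquad Y_i(\theta)=4\langle\xi_i,\psi_i(\theta)\rangle,$$

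$$V_j=\mathbb E\Big[\sup_\theta\Big(\sum_{i\le j}X_i(\theta)+\sum_{i>j}Y_i(\theta)\Big)\,\Big|\,Z_1,\dots,Z_j\Big].$$

Then $V_0/J$ is the first term of the claimed bound. Since $\hat\theta$ minimizes $\sum_ig_i$, we also have $V_J/J\ge R(\hat\theta)-R(\theta^*)$. It remains to bound $V_J-V_0$.

We first show that $(V_j)$ is a supermartingale. Condition on all $(Z_i,\xi_i)$ with $i\ne j$, so that $u=\sum_{i<j}X_i+\sum_{i>j}Y_i$ is a fixed bounded function. It suffices to prove

$$\mathbb E\sup_\theta(u+X_j)\le\mathbb E\sup_\theta(u+Y_j).$$

Let $g=g_j$, and let $g'$ be an independent copy of $g$. Write $U=u(\theta)+u(\theta')$, and $\Delta f=f(\theta)-f(\theta')$ for any function $f$. The part of $X_j$ involving $\theta^*$ has mean zero and does not depend on $\theta$, so

$$\begin{aligned}
2\,\mathbb E\sup_\theta(u+X_j)&=2\,\mathbb E\sup_\theta(u+\mathbb Eg-g)\\
&\overset{\text{(i)}}\le\mathbb E\sup_\theta(u+g'-g)+\mathbb E\sup_\theta(u+g-g')\\
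&=\mathbb E\sup_{\theta,\theta'}\,(U+\Delta g'-\Delta g)\\
&\overset{\text{(ii)}}\le\mathbb E\sup_{\theta,\theta'}\,(U+2|\Delta g|)\\
&\overset{\text{(iii)}}\le\mathbb E\sup_{\theta,\theta'}\,(U+|\Delta Y_j|)\\
&\overset{\text{(iv)}}=2\,\mathbb E\sup_\theta(u+Y_j).
\end{aligned}$$

- Step (i) uses Jensen's inequality and the exchangeability of $g$ and $g'$.
- Step (ii) bounds the bracket by the average of $U+2|\Delta g|$ and $U+2|\Delta g'|$, whose suprema have the same law.
- Step (iii) uses $2|\Delta g|\le\mathbb E_{\xi_j}|\Delta Y_j|$, which follows from (7) and fact (b), and then Jensen's inequality.
- Step (iv) drops the absolute value, since swapping $\theta$ and $\theta'$ preserves $U$ and negates $\Delta Y_j$. The supremum then splits into $\sup(u+Y_j)+\sup(u-Y_j)$, and $-Y_j$ has the same law as $Y_j$.

Changing $Z_j$ changes each $X_j(\theta)$ by at most $2B$. Given $Z_1,\dots,Z_{j-1}$, the increment $V_j-V_{j-1}$ therefore lies in an interval of length $2B$, and we have just shown that its mean is nonpositive. Applying fact (c) $J$ times gives $\mathbb Ee^{\lambda(V_J-V_0)}\le e^{J\lambda^2B^2/2}$ for $\lambda>0$. Markov's inequality with $\lambda=B^{-1}\sqrt{2\log(1/\delta)/J}$ now yields

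$$V_J-V_0\le B\sqrt{2J\log(1/\delta)}$$

with probability at least $1-\delta$. $\square$

### C.4 Proof of Corollary 1

*Training phase.* Apply theorem 2 with $\theta=(W_1,\dots,W_T,\phi)$, $\theta^*=(W^*_1,\dots,W^*_T,\phi^*)$, and

$$g_{t,n}(\theta)=\ell\big(W_t\phi(s_{t,n}),a_{t,n}\big),\qquad\psi_{t,n}(\theta)=2\big(C_{\mathcal F}\,\phi(s_{t,n}),\ C_\Phi W_t\big)\in\mathbb R^D\times\mathbb R^{|\mathcal A|\times D}.$$

Condition (7) holds because, by fact (a),

$$|\Delta g_{t,n}|\le\sqrt2\big(C_{\mathcal F}\|\Delta\phi(s_{t,n})\|+C_\Phi\|\Delta W_t\|\big)\le\|\Delta\psi_{t,n}\|.$$

The supremum in theorem 2 separates over $\phi,W_1,\dots,W_T$. Writing $\xi'_{t,n}$ for the signs in the matrix block, its expectation is

$$2C_{\mathcal F}NT\,\mathfrak R_{NT}(\Phi)+2C\sum_t\mathbb E\Big\|\sum_n\xi'_{t,n}\Big\|\le2C_{\mathcal F}NT\,\mathfrak R_{NT}(\Phi)+2CT\sqrt{N|\mathcal A|D},$$

where we used $\mathbb E\|\cdot\|\le(\mathbb E\|\cdot\|^2)^{1/2}$. Hence, with probability at least $1-\delta$,

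$$\frac1T\sum_t\big[R_t(\hat W_t,\hat\phi)-R_t(W^*_t,\phi^*)\big]\le\varepsilon_{train}+\sigma\eta.\tag{8}$$

*Transfer phase.* Condition on the source data. Apply theorem 2 with $\theta=W$, with $\theta^*$ a minimizer of $R_\tau(\cdot,\hat\phi)$, and with

$$g_m(W)=\ell\big(W\hat\phi(s_m),a_m\big),\qquad\psi_m(W)=2W\hat\phi(s_m).$$

Fact (a) gives (7). The expected supremum is $2C_{\mathcal F}\,\mathbb E\|\sum_m\xi_m\hat\phi(s_m)^\top\|\le2C\sqrt{M|\mathcal A|}$. Hence, with probability at least $1-\delta$,

$$R_\tau(\hat W_\tau,\hat\phi)\le L_\tau(\hat\phi)+\varepsilon_{test}.\tag{9}$$

Both (8) and (9) hold with probability at least $1-2\delta$. Since $L_t(\hat\phi)\le R_t(\hat W_t,\hat\phi)$, inequalities (6) and (8) give

$$L_\tau(\hat\phi)\le L_\tau(\phi^*)+\varepsilon_{train}/\sigma+\eta.$$

Assumption 3 gives $L_\tau(\phi^*)\le-\log(1-\zeta)\le2\zeta$. Substituting into (9) proves the claim. $\square$

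### C.5 Proof of Theorem 3

Let $r_*$ and $P_*$ be the expert's reward vector and transition matrix. In the Bellman equation for $v^\pi$, keep only the term of the expert's action. All action values lie in $[0,1/(1-\gamma)]$, so, entrywise,

$$v^\pi\ge(1-\mathrm{err})\,(r_*+\gamma P_*v^\pi)\ge r_*+\gamma P_*v^\pi-\frac{\mathrm{err}}{1-\gamma}.$$

Subtract this from $v^{\pi^*}=r_*+\gamma P_*v^{\pi^*}$ and iterate. Together with the optimality of $\pi^*$, this gives

$$0\le v^{\pi^*}-v^\pi\le\frac1{1-\gamma}\sum_{h\ge0}\gamma^hP_*^h\,\mathrm{err}.$$

Average over $\rho$, using $\sum_h\gamma^h\rho^\top P_*^h=\nu_{\pi^*}^\top/(1-\gamma)$. $\square$

### C.6 Proof of Theorem 1

Since $1-p\le\min\{1,-\log p\}$ for $p\in(0,1]$, the policy $\hat\pi$ satisfies

$$\mathbb E_{s\sim\nu_{\pi^*_\tau}}\mathrm{err}(s)\le\min\{1,R_\tau(\hat W_\tau,\hat\phi)\}.$$

Theorem 3 and corollary 1 now give (3).

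Put $x=\varepsilon_{gen}+2\zeta$. Condition (5) says exactly that $\eta^2\le\frac{16}5x$. Therefore

$$\min\{1,x+\eta\}\le\min\{1,x\}+\eta\le\Big(1+\frac4{\sqrt5}\Big)\sqrt x\le2\sqrt2\,\sqrt x,$$

and (4) follows from (3). $\square$
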